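# How often is an estimated extreme quantile exceeded? Sharp lower bounds for the log-generalized Weibull-tail model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that a new observation exceeds an estimated quantile of level $1-\beta_n$. A smooth version of the log-generalized Weibull-tail model is assumed, but only above a threshold exceeded by about $k_n$ observations. Let $\beta_n=n^{-\tau}$ with $\tau>1$, and let $\ln^2n\ll k_n=n^{o(1)}$. For the estimator of Albert, Dutfoy, Gardes and Girard, this probability is $n^{-I+o(1)}$, where the explicit exponent $I$ moves from $1$ to $\tau$ as $\kappa=\lim k_n/\ln^3n$ moves from $0$ to $\infty$. When $\kappa<\infty$, no estimator that stays consistent under changes of the index has a better exponent. When $\kappa>0$ and a second-order condition holds, we construct an estimator that is exceeded with probability of order $\beta_n$. Every estimator with this property throughout the model is at least as large on the same sample, up to an explicit remainder. Finally, when the model is exact above the threshold, we characterize the deep levels at which consistency is compatible with an exceedance probability of at most $\beta_n$.

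**Keywords:** Extreme quantiles, Failure probability, Lower bounds, Moderate deviations.

**AMS subject classification:** 62G32, 62G20, 60F10.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations from a distribution $F$ on $[1,\infty)$, with survival function $S$ and upper quantiles $Q(\beta):=\inf\{x:S(x)\le\beta\}$. An estimator $T_n=T_n(X_1,\dots,X_n)$ of $Q(\beta_n)$ often serves as a design level, such as the height of a dike, that should be exceeded with probability $\beta_n$. It is really exceeded with the *failure probability*
$$\pi_F(T_n):=\mathbb P_F(X_{n+1}>T_n)=\mathbb E_F[S(T_n)].$$

The log-generalized Weibull-tail model of de Valk [10] was designed for levels such as $\beta_n=n^{-\tau}$, $\tau>1$. Asymptotically normal estimators were obtained by de Valk and Cai [11] and by Albert, Dutfoy, Gardes and Girard [1]. The estimator of [1] needs only $k_n\gg\ln^2n$ upper order statistics. A limit law, however, ignores sets of samples whose probability is a negative power of $n$, and at such levels these samples can determine $\pi_F$.

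We compute the failure probability of the estimator of [1] and determine how far it can be improved. Under the smoothness conditions of Paragraph 1.1, two new thresholds appear. If $k_n\ll\ln^3n$, the estimate is exceeded with probability $n^{-1+o(1)}$, like the sample maximum, however large $\tau$ is. The nominal probability is recovered if and only if $k_n\gg\ln^4n$. Both thresholds are intrinsic. Below the first, an estimator that is safe throughout the model cannot be consistent. Between the two, it must overshoot by a diverging number of standard deviations. In all our lower bounds the estimator may use the whole sample: $k_n$ enters only because nothing is assumed below the threshold.

The excessive failure probability of plug-in quantiles is well documented in parametric models. It can be removed exactly in transformed location-scale families [4], and approximately when there is a shape parameter [6, 8]. The closest work is that of Hall, Peng and Tajvidi [5], on how extrapolation affects the coverage of naive and bootstrap-calibrated prediction intervals for Pareto-type data. Conservative levels are derived from confidence bounds in [9]. These works analyse particular procedures, while lower bounds such as [3] concern typical estimation errors. We know of no earlier lower bound on failure probabilities in the present model.

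Our change of measure goes back to Bahadur [2]. The search for a least conservative procedure under an exponentially small risk is in the spirit of [12].

### 1.1 Tail model

Put $V(x):=\ln Q(e^{-x})$, so that $\ln X_1$ is distributed as $V(E)$ with $E$ standard exponential. For $v\in\mathbb R$ and $x\ge1$, let
$$L_v(x):=\int_1^xp^{v-1}dp,\qquad H_v(x):=\int_1^xp^{v-1}\ln p\,dp,\qquad \Gamma_v(x):=x^{1-v}H_v(x).$$
The inverse of $L_v$ is $\ell_v(z):=(1+vz)^{1/v}$, $z\ge0$. It is read as $e^z$ if $v=0$ and as $+\infty$ if $1+vz\le0$.

The model of [10] requires $V$ to be of extended regular variation with some index $\theta$. We use a differentiable version, expressed through the local index $\vartheta(x):=1+xV''(x)/V'(x)$. Given integers $k_n$ and levels $\beta_n$, set
$$t_n:=\ln(n/k_n),\qquad y_n:=\ln(1/\beta_n),\qquad d_n:=y_n/t_n,\qquad\kappa_n:=k_n/t_n^3 .$$
Except in Theorem 5, we always assume

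**(B)** $\ k_n/t_n^2\to\infty$, $\ \ln k_n=o(\ln n)$, $\ d_n\to\tau\in(1,\infty)$ and $\kappa_n\to\kappa\in[0,\infty]$.

Thus $t_n\sim\ln n$ and $\beta_n=n^{-\tau+o(1)}$. The model is imposed above $s_n:=t_n-\epsilon_n$, where $\epsilon_n:=2(y_n/k_n)^{1/2}\to0$. The expected number of observations in this region is $k_ne^{\epsilon_n}\sim k_n$.

**Definition 1.** A sequence of distributions $(F_n)$ is *regular*, with bounded indices $(\theta_n)$, if for large $n$ the function $V_n$ is positive and $C^2$ on $[s_n,\infty)$, with $V_n'>0$, and
$$\eta_n:=\sup_{x\ge s_n}|\vartheta_n(x)-\theta_n|\to0,\qquad r_n:=\frac{a_n}{V_n(t_n)}=O(1),\quad\text{where } a_n:=t_nV_n'(t_n).$$
It is *strongly regular* if moreover $t_n\eta_n\to0$ and, in the case $\kappa=\infty$, $r_n-\max(\theta_n,0)\to0$.

### 1.2 Examples and perturbations

A fixed distribution with $\vartheta(x)\to\theta$ is regular, and Karamata's theorem gives $r_n\to\max(\theta,0)$. This covers Gaussian, Gamma and lognormal tails. It is strongly regular if
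$$x(\vartheta(x)-\theta)\to0,\tag{1}$$
as is the case for Weibull, Pareto and Burr tails. Condition (1) is a differentiable counterpart of the second-order rate required by [1, Corollary 1].

For a regular sequence and a bounded sequence $u=u_n$, define the *tilt* $F_n^u$ by keeping $V_n$ on $(0,s_n]$ and extending it continuously with
$$(V_n^u)'(x):=e^{-u/s_n}(x/s_n)^uV_n'(x),\qquad x>s_n.\tag{2}$$
The tilt is regular, with indices $\theta_n+u$ and the same $\eta_n$. Both $a_n$ and $r_n$ are multiplied by $1+O(|u|/t_n)$. Tilting by $-u$ undoes tilting by $u$. If $\kappa>0$ and $u=O(1/\kappa_n)$, strong regularity is preserved.

### 1.3 Outline

Section 2 defines the estimators and the criteria by which they are judged. Section 3 states the results, and Section 4 applies them to the regimes considered in [1]. All proofs are in the Appendix.

## 2 Inference

**The plug-in estimator.** We recall the construction of [1]. With $Y$ standard exponential, let $\mu_j(t,\zeta):=\mathbb E[L_\zeta(1+Y/t)^j]$ and $\Psi_t(\zeta):=\mu_1^2(t,\zeta)/\mu_2(t,\zeta)$. Let
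$$M_j:=\frac1{k_n}\sum_{i=0}^{k_n-1}(\ln\ln X_{n-i,n}-\ln\ln X_{n-k_n,n})^j,\qquad j=1,2.$$
Let $\hat\theta_-$ solve $\Psi_{t_n}(\hat\theta_-)=M_1^2/M_2$, and put
$$\hat\theta_+:=\frac{M_1}{\mu_1(t_n,0)},\qquad\hat\theta:=\hat\theta_++\hat\theta_-,\qquad\hat a:=\frac{M_1\ln X_{n-k_n,n}}{\mu_1(t_n,\hat\theta_-)}.$$
We allow any real root, whereas [1] considers $\zeta<1$. The root is unique by Lemma 1(iii). For a positive function $g$, set
$$T_n^g:=X_{n-k_n,n}\exp[\hat a\,g(\hat\theta)],$$
with $T_n^g:=X_{n-k_n,n}$ if one of these quantities is undefined. The estimator $\check Q_n$ of [1] corresponds to $\check g(u):=L_u(d_n)$.

**A penalized estimator.** When $\kappa>0$, let $\tilde Q_n$ correspond to
$$\tilde g(u):=\max_{0\le\delta\le\bar\delta_n}L_{u+\delta}\Big(d_n-\frac{\kappa_n\delta^2}2\Big),\qquad\bar\delta_n:=\Big(\frac{2(d_n-1)}{\kappa_n}\Big)^{1/2}.\tag{3}$$
The index is underestimated by $\delta$ with probability about $\exp(-t_n\kappa_n\delta^2/2)$. Formula (3) protects against each such error, at a level discounted by its probability. It is a quadratic analogue of the profile predictive likelihood [7].

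**Criteria.** Estimators may take the value $+\infty$. As in [10], errors are measured on the scale of log-probabilities: $T_n$ is *consistent* under $(F_n)$ if $\ln S_n(T_n)/\ln\beta_n\to1$ in probability. For regular sequences, this is equivalent to $\ln(T_n/Q_n(\beta_n))=o_{\mathbb P}(a_n)$, see Lemma 3.

We call $T_n$ *safe* if $\pi_{F_n}(T_n)=O(\beta_n)$ for every strongly regular sequence. We call it *strictly safe* if $\limsup\pi_{F_n}(T_n)/\beta_n\le1$ for every such sequence.

## 3 Main results

### 3.1 Failure probability of the plug-in estimator

Let
$$\sigma_n:=a_nt_nH_\theta(d_n)/k_n^{1/2},\qquad\omega_n:=\Gamma_\theta(d_n)t_n^2/k_n^{1/2}.$$
We first record the typical behaviour of $\check Q_n$.

**Proposition 1.** *The estimator $\check Q_n$ is consistent under every regular sequence. If $F$ is fixed and satisfies (1), and $k_n=O(\ln^4n)$, then $\sigma_n^{-1}\ln(\check Q_n/Q(\beta_n))\xrightarrow{d}\mathcal N(0,1)$.*

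This is the limit law of [1, Corollary 1]. For $\theta=0$, that corollary allows only $k_n\le(\ln n)^{2+o(1)}$. The wider range comes from a cancellation between the biases of $\hat\theta_+$ and $\hat\theta_-$.

The failure probability is governed by
$$I(\theta,\tau,\kappa):=\inf_{\delta\ge0}\Big\{\ell_\theta(L_{\theta-\delta}(\tau))+\frac{\kappa\delta^2}2\Big\},\qquad I(\theta,\tau,\infty):=\tau.\tag{4}$$
One has $I(\theta,\tau,0)=1$, and $1<I(\theta,\tau,\kappa)<\tau$ for $0<\kappa<\infty$.

**Theorem 1.** *Let $(F_n)$ be regular with $\theta_n\to\theta$.*

*(i) One has $\pi_{F_n}(\check Q_n)=n^{-I(\theta,\tau,\kappa)+o(1)}$.*

*(ii) If $(F_n)$ is strongly regular and $\kappa>0$, then $\pi_{F_n}(\check Q_n)\asymp\exp[-t_nI(\theta_n,d_n,\kappa_n)]$.*

*(iii) If $(F_n)$ is strongly regular and $\kappa=\infty$, then*
$$\ln\frac{\pi_{F_n}(\check Q_n)}{\beta_n}=(1+o(1))\frac{\omega_n^2}2+o(1).$$

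Under strong regularity, therefore, $\pi_{F_n}(\check Q_n)\sim\beta_n$ if and only if $k_n/\ln^4n\to\infty$.

### 3.2 Lower bound for consistent estimators

The exponent in Theorem 1(i) cannot be improved.

**Theorem 2.** *Let $\kappa<\infty$ and let $(F_n)$ be regular with $\theta_n\to\theta$. If $T_n$ is consistent under $(F_n^{-\delta})$ for each fixed $\delta>0$, then*
$$\pi_{F_n}(T_n)\ge n^{-I(\theta,\tau,\kappa)+o(1)}.$$

For equivariant estimators, the hypothesis reduces to consistency at fixed distributions. Suppose that $T_n$ depends only on the $k_n+1$ largest observations and commutes with the maps $x\mapsto cx^p$, $c,p>0$. Suppose also that it is consistent at each fixed tail $V=1+L_v$, $v\in\mathbb R$. Above $s_n$, the tilt of such a tail is an increasing affine function of $L_{v-\delta}$. Hence Theorem 2 applies at each of these fixed distributions.

### 3.3 The smallest safe estimator

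**Theorem 3.** *Let $\kappa>0$. For every regular sequence, $\pi_{F_n}(\tilde Q_n)=\beta_n^{1+o(1)}$. For every strongly regular sequence, $\pi_{F_n}(\tilde Q_n)\asymp\beta_n$, and $\pi_{F_n}(\tilde Q_n)\sim\beta_n$ if $\kappa=\infty$.*

The next result compares any safe competitor with $\tilde Q_n$ on the same sample. It holds at each strongly regular sequence, so a safe estimator cannot do better at a favoured distribution.

**Theorem 4.** *Let $\kappa>0$ and let $(F_n)$ be strongly regular. For an estimator $T_n$, put*
$$W_n:=\frac{\ln\tilde Q_n-\ln T_n}{V_n'(y_n)}.$$

*(i) If $T_n$ is safe, then $\max(W_n,0)=O_{\mathbb P}(1)$ under $F_n$.*

*(ii) If $\kappa=\infty$ and $T_n$ is strictly safe, then $\limsup\mathbb E_{F_n}[e^{\min(W_n,M)}]\le1$ for every $M>0$. In particular, $\limsup\mathbb P_{F_n}(W_n\ge M)\le e^{-M}$.*

Lowering $\ln\tilde Q_n$ by $V_n'(y_n)$ changes its exceedance probability by a bounded factor. For a fixed distribution, $V'(y_n)\sim\sigma_n/\omega_n$, so this unit is negligible compared with the standard deviation when $k_n\ll\ln^4n$.

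**Corollary 1.** *Let $F$ be fixed and satisfy (1), and let $\ln^3n\ll k_n\ll\ln^4n$. Then every safe estimator satisfies*
$$\sigma_n^{-1}\ln\frac{T_n}{Q(\beta_n)}\ge(1+o_{\mathbb P}(1))\frac{\omega_n}2,\qquad\text{where }\omega_n\to\infty.$$

In this range, no safe estimator attains the rate of [1].

### 3.4 More extreme levels

We now drop **(B)**. Let $t_n\ge1$, $k_n:=ne^{-t_n}$, $\beta_n\to0$ and $\liminf d_n>1$. The sequence $d_n$ may diverge at any speed. Let $\mathcal M(t)$ be the set of distributions such that
$$V(x)=m+aL_v(x/t)\quad\text{for all }x\ge t,$$
for some $m\ge0$, some $a>0$ and some index $v\in\mathbb R$. Put $D_n:=d_n^{-\theta}H_\theta(d_n)$.

**Theorem 5.** *Let $F_n\in\mathcal M(t_n)$ have index $\theta$. The following are equivalent.*

*(a) Some estimator is consistent under $(F_n)$ and satisfies $\pi_G(T_n)\le\beta_n$ for all $n$ and all $G\in\mathcal M(t_n)$.*

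*(b) $k_n\big/\big(t_n^2D_n^2\ln(1/\beta_n)\big)\to\infty$.*

*The estimator in (a) can be chosen without knowing $\theta$. Condition (b) remains necessary if $\beta_n$ is replaced by $\beta_n^{1-o(1)}$ in the bound on $\pi_G$.*

## 4 Illustration

Consider first $\beta_n=n^{-\tau}$ and a fixed distribution with $\vartheta(x)\to0$. The bias condition of [1, Corollary 1] then involves a regularly varying function of index at least $-1$, and so forces $\kappa=0$. By Theorem 1, every sequence $k_n$ permitted there gives $\pi_F(\check Q_n)=n^{-1+o(1)}$. This happens even for an exact Weibull tail. It does not contradict the limit law, because the failures come from a set of samples of vanishing probability.

Consider next $d_n\to\infty$. Then
$$D_n\sim\frac{\ln d_n}\theta\ \ (\theta>0),\qquad D_n=\frac{\ln^2d_n}2\ \ (\theta=0),\qquad D_n\sim\frac{d_n^{|\theta|}}{\theta^2}\ \ (\theta<0).\tag{5}$$
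If $t_n$ is constant, a fixed fraction of the sample follows the model exactly. In the three cases, condition (b) becomes
$$y_n=o(n/\ln^2n),\qquad y_n=o(n/\ln^4n),\qquad y_n=o\big(n^{1/(1+2|\theta|)}\big).$$
The level $\beta_n=e^{-cn}$ discussed in [1] violates (b) for every $\theta$ and every threshold. The positive result of [1] at this level, for $\theta<0$, concerns the ratio $T_n/Q(\beta_n)$, which is a weaker criterion near a finite endpoint.

## 5 Appendix: Proofs

The index $n$ is often omitted, and $n$ is taken large. The constants $c,C>0$ and those in $O(\cdot)$ are nonrandom and independent of $n$.

Write $\ln X_i=V(E_i)$ with $E_i$ independent standard exponential variables. Chernoff's bound for the binomial law gives
$$\mathbb P(|E_{n-j,n}-\ln(n/j)|>x)\le2e^{-jx^2/3},\qquad0<x\le1.\tag{6}$$
Put $t':=E_{n-k,n}$ and $\Delta:=t'-t$. By (6), $\Delta=O_{\mathbb P}(k^{-1/2})$ and $\mathbb P(|\Delta|>\epsilon)=o(\beta)$. The $k$ excesses over $t'$, in order of occurrence, are denoted by $Y_1,\dots,Y_k$. They are independent standard exponential variables, independent of $t'$.

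Let $K:=\tau+1$ and $\psi(z):=z^2/2-2z+1$, so that $\mathbb E\psi(Y)=0$ and $\mathbb E\psi^2(Y)=1$. For a regular sequence, put
$$Z(T):=\frac{\ln T-V(t)}a,\qquad\nu:=\eta+\frac{|r_n(\theta_n-r_n)|}t+\frac1{t^2},\qquad e_n:=\kappa_n^{-1/2}+t\nu.$$
When $\kappa>0$,
$$e_n=\begin{cases}o(t)&\text{for a regular sequence,}\\O(1)&\text{for a strongly regular sequence,}\\o(1)&\text{for a strongly regular sequence with }\kappa=\infty.\end{cases}\tag{7}$$
On compact sets and uniformly in $n$, the function $\check g$ is Lipschitz and bounded away from zero. The same holds for $\tilde g$ when $\kappa>0$. The functions $\min(\ell_v,K)$ are Lipschitz, uniformly for bounded $v$.

### 5.1 Preliminary lemmas

The first three lemmas are deterministic.

**Lemma 1.** *Let $x>1$ and $v\in\mathbb R$.*

*(i) The map $u\mapsto\ell_v(L_u(x))$ is convex, and it is at least $x+\Gamma_v(x)(u-v)$.*

*(ii) For all $u$, $\ \ell_u(L_v(x))\ge x-\Gamma_v(x)(u-v)$.*

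*(iii) For each $t>0$, $\Psi_t$ is strictly decreasing on $\mathbb R$.*

**Lemma 2.** *Let $\kappa>0$ and let $v=v_n$ be bounded. Consider either of the following cases:*

*(a) $g=\check g$, $I_n=I(v,d,\kappa_n)$, and $\delta$ is the minimizer defining $I_n$ in (4);*

*(b) $g=\tilde g$, $I_n=d$, and $\delta\in[0,\bar\delta]$ solves $\kappa_n\delta=\Gamma_v(d-\kappa_n\delta^2/2)$.*

*Put $x_0:=I_n-\kappa_n\delta^2/2$. Then $\delta=O(1/\kappa_n)$, $x_0$ is bounded away from $1$, and*
$$0\le\ell_v\big(g(v-\delta+z)\big)-x_0-\kappa_n\delta z\le Cz^2.\tag{8}$$
*The first inequality holds for all $z$, and the second for $|z|\le c$.*

**Lemma 3.** *Let $(F_n)$ be regular and $u$ bounded, and let $S^u$ be the survival function of the tilt. For each $z_0>0$, uniformly in $z\ge z_0$,*
$$\min\{-t^{-1}\ln S^u(e^{V(t)+az}),K\}=\min\{\ell_{\theta_n+u}(z),K\}+O(\eta+|u|/t).$$
*Moreover, $Z(Q(\beta))=L_{\theta_n}(d)+O(\eta)$, and $T$ is consistent if and only if $Z(T)-L_{\theta_n}(d)\to0$ in probability.*

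The next lemma linearizes the estimators, including on very unlikely samples.

**Lemma 4.** *Let $(F_n)$ be regular. There is a random variable $N$ such that the following hold for $g=\check g$, and also for $g=\tilde g$ when $\kappa>0$.*

*(i) $N=\frac tk\sum_{i=1}^k\psi(Y_i)+O_{\mathbb P}(k^{-1/2})$ and $Z(T^g)=g(\theta_n+N)+O_{\mathbb P}(k^{-1/2}+\nu)$.*

*(ii) If $\kappa>0$, then outside an event of probability $o(\beta)$, $|N|\le C$ and $|Z(T^g)-g(\theta_n+N)|\le Ce_n/t$.*

*(iii) If $\kappa>0$ and $\lambda=\lambda_n\ge0$ is bounded, then $\mathbb Ee^{-\lambda tN}\le\exp[t\lambda^2/(2\kappa_n)+C/\kappa_n]$.*

The same variable $N$ drives the likelihood ratio of the tilt. This is why the upper and lower bounds match.

**Lemma 5.** *Let $(F_n)$ be regular and $u$ bounded. There is a statistic $\Lambda^u\in[-\infty,\infty)$ such that*
$$\mathbb E_{F^u}[f]\ge\mathbb E_F[fe^{\Lambda^u}]\tag{9}$$
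*for every nonnegative statistic $f$, and such that the following hold under $F$.*

*(i) If $\kappa<\infty$, then $\Lambda^u=-t\kappa_nu^2/2+o_{\mathbb P}(t)$.*

*(ii) If $\kappa>0$ and $u=O(1/\kappa_n)$, then $\Lambda^u=t\kappa_nuN-t\kappa_nu^2/2+O_{\mathbb P}(e_n)$.*

**Lemma 6.** *Let $\kappa>0$, let $(F_n)$ be regular, and let $(g,v,\delta,I_n)$ be as in Lemma 2, with $v=\theta_n+\delta$. Then, under $F$,*
$$\ln S^\delta(T^g)+\Lambda^\delta=-tI_n+O_{\mathbb P}(e_n).$$

### 5.2 Proofs of main results

**Proof of Proposition 1.** By Lemma 4(i), $N=O_{\mathbb P}(t/\sqrt k)=o_{\mathbb P}(1)$. Consistency follows from Lemma 3. For a fixed $F$ satisfying (1), $\nu=o(1/t)$, which is $o(t/\sqrt k)$ when $k=O(t^4)$. Hence
$$Z(\check Q)-Z(Q(\beta))=H_\theta(d)N+o_{\mathbb P}(t/\sqrt k).$$
The central limit theorem for $\sum\psi(Y_i)$ gives the result. ∎

**Proof of Theorem 2.** Fix $\delta>0$ and work under $F^{-\delta}$, whose tilt by $\delta$ is $F$. Consistency and Lemma 3 give
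$$-t^{-1}\ln S(T)\to\ell_\theta(L_{\theta-\delta}(\tau))\quad\text{in probability},$$
where $S$ is the survival function of $F$. By (9) and Lemma 5(i),
$$\pi_F(T)\ge\mathbb E_{F^{-\delta}}\exp\Big[-t\Big(\ell_\theta(L_{\theta-\delta}(\tau))+\frac{\kappa\delta^2}2+o_{\mathbb P}(1)\Big)\Big].$$
Restrict the expectation to an event of probability at least $1/2$ on which the remainder is uniformly small. Then take logarithms, divide by $t\sim\ln n$, and optimize over $\delta$. ∎

**Proof of Theorems 1 and 3.** Suppose that $\kappa=0$. Since $\check Q\ge X_{n-k,n}$, one has $\pi_F(\check Q)\le(k+1)/(n+1)=n^{-1+o(1)}$. The reverse bound follows from Proposition 1 and Theorem 2.

Suppose now that $\kappa>0$. Take $v=\theta_n$, and $(g,\delta,I_n)$ as in Lemma 2. In case (b), $\delta$ exists by the intermediate value theorem, since $\Gamma_v(1)=0$.

*Upper bound.* Inequality (8) with $z=N+\delta$ gives
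$$\ell_{\theta_n}(g(\theta_n+N))\ge I_n+\kappa_n\delta^2/2+\kappa_n\delta N.$$
By Lemmas 3 and 4(ii), and since $e^{-Kt+Ce_n}=o(\beta)$,
$$\pi_F(T^g)\le o(\beta)+e^{-tI_n-t\kappa_n\delta^2/2+Ce_n}\,\mathbb Ee^{-t\kappa_n\delta N}.$$
Apply Lemma 4(iii) with $\lambda=\kappa_n\delta$. Since $I_n\le d$, this yields
$$\pi_F(T^g)\le e^{-tI_n}(e^{Ce_n}+o(1)).$$

*Lower bound.* Apply Lemma 6 to the sequence $F^{-\delta}$. Its error parameter is $O(e_n)$, because $\delta=O(1/\kappa_n)$. With (9), we obtain
$$\pi_F(T^g)\ge e^{-tI_n}\,\mathbb E_{F^{-\delta}}[e^{R_n}],\qquad R_n=O_{\mathbb P}(e_n).$$
For each $\alpha\in(0,1)$, the last expectation is eventually at least $(1-\alpha)e^{-C_\alpha e_n}$.

Thus $\ln\pi_F(T^g)+tI_n$ is $o(t)$, $O(1)$ or $o(1)$ in the three cases of (7). Case (b) is Theorem 3. Case (a) gives Theorem 1(i) and (ii), since $I_n\to I(\theta,\tau,\kappa)$. Finally, if $\kappa=\infty$, the minimizer tends to zero and
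$$\ell_v(L_{v-\delta}(d))=d-\Gamma_v(d)\delta+O(\delta^2).$$
Hence $t(d-I_n)\sim t\,\Gamma_\theta^2(d)/(2\kappa_n)=\omega_n^2/2$, which proves Theorem 1(iii). ∎

**Proof of Theorem 4.** By the intermediate value theorem, some $\delta\in[0,\bar\delta]$ solves
$$\kappa_n\delta=\Gamma_{\theta_n+\delta}(d-\kappa_n\delta^2/2).$$
Lemma 2(b) applies with $v=\theta_n+\delta$, and $F^\delta$ is strongly regular. By (9) and Lemma 6, there are events $\Omega_n$ with $\mathbb P_F(\Omega_n)\to1$ such that
$$\frac{\pi_{F^\delta}(T)}\beta\ge\mathbb E_F\Big[e^{R_n}\frac{S^\delta(T)}{S^\delta(\tilde Q)}\mathbf 1_{\Omega_n}\Big],\qquad R_n=O_{\mathbb P}(e_n).\tag{10}$$

Lemmas 2–4 show that $-\ln S^\delta(\tilde Q)=t(x_0+o_{\mathbb P}(1))$, where $x_0\le d$ is bounded away from $1$. Moreover, uniformly in $x\in[1,K]$,
$$\frac{(V^\delta)'(tx)}{V'(y)}=x^{v-1}d^{1-\theta_n}(1+o(1)).$$
Put $q_n:=d^{\theta_n-1}x_0^{1-v}$. This sequence is bounded away from $0$ and $\infty$, and tends to $1$ if $\kappa=\infty$. The mean-value theorem, applied to the inverse of $V^\delta$, gives
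$$\ln S^\delta(\tilde Qe^{-wV'(y)})-\ln S^\delta(\tilde Q)=q_nw+o_{\mathbb P}(1),$$
uniformly for bounded $w$. Since $S^\delta$ is monotone, (10) implies, for all $M,M'>0$,
$$\frac{\pi_{F^\delta}(T)}\beta\ge\mathbb E_F\Big[e^{q_n\min(W_n,M)+R_n+o_{\mathbb P}(1)}\mathbf 1\{W_n\ge-M'\}\mathbf 1_{\Omega_n}\Big].\tag{11}$$

For (i), the left side is bounded and $R_n=O_{\mathbb P}(1)$. Hence, for every $A>0$,
$$\mathbb P_F(W_n\ge M)\le\mathbb P_F(R_n<-A)+Ce^{A-cM}+o(1).$$
Let $n$, then $M$, then $A$ tend to infinity.

For (ii), $R_n=o_{\mathbb P}(1)$ and $q_n\to1$. Thus (11) gives $\limsup\mathbb E_Fe^{\min(W_n,M)}\le1+e^{-M'}$. Let $M'\to\infty$. ∎

**Proof of Corollary 1.** Since $k=o(t^4)$, both $N$ and $1/t$ are $o_{\mathbb P}(1/\kappa_n)$. Choose $\delta=\Gamma_\theta(d)/\kappa_n$ in (3). Lemmas 3 and 4 and a Taylor expansion give
$$\ln\frac{\tilde Q}{Q(\beta)}\ge a\Big[H_\theta(d)\delta-d^{\theta-1}\frac{\kappa_n\delta^2}2+o_{\mathbb P}(1/\kappa_n)\Big]=(1+o_{\mathbb P}(1))\frac{\sigma_n\omega_n}2.$$
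Theorem 4(i) concludes, because $V'(y)\sim\sigma_n/\omega_n$. ∎

**Proof of Theorem 5.** By (5) and continuity, $D\ge c\ln d$, and $D$ is bounded away from zero. Denote the parameters of $F_n$ by $(m_0,a_0,\theta)$.

*Necessity.* For $0<u\le1$, let $G$ have the same function $V$ as $F$ on $(0,t]$, and parameters $(m_0,a_0,v)$ with $v=\theta+u$. We first show that the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(F^{\otimes n},G^{\otimes n})\le Cku^2/t^2.\tag{12}$$
For $p\ge1$, put $q:=\ell_v(L_\theta(p))\in[1,p]$. Under $G$, the density of $(\ln X-m_0)/a_0$ at the point $L_\theta(p)$ is $te^{f(u,p)}$, where
$$f(u,p):=(1-v)\ln q-tq.$$
The divergence therefore equals $k\,\mathbb E[f(0,p)-f(u,p)]$ with $p=1+Y/t$.

One has $\partial_uq=-\Gamma_v(q)$ and $\Gamma_\theta'(p)=(1-\theta)\Gamma_\theta(p)/p+\ln p$. Hence
$$\partial_uf(0,p)=t\Gamma_\theta(p)-\Gamma_\theta'(p),$$
which has mean zero by integration by parts. The quantities $|\Gamma_v'(q)|$, $\Gamma_v(q)$ and $|\partial_v\Gamma_v(q)|$ are at most $C(p-1)^jp^C$, with $j=1,2,3$ respectively. It follows that
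$$\sup_{0\le u\le1}|\partial_u^2f(u,p)|\le C[(p-1)^2+t(p-1)^3]p^C.$$
The right side has mean $O(t^{-2})$, and Taylor's formula proves (12).

Fix a small $\alpha>0$, and put $x:=(1-\alpha)d$ and $u:=2\alpha d/\Gamma_\theta(x)$. Then $u\le C\alpha/D\le1$, with $C$ independent of $\alpha$. Lemma 1(i) gives $L_{\theta+u}(x)\ge L_\theta((1+\alpha)d)$, that is,
$$V_G((1-\alpha)y)\ge V_F((1+\alpha)y).$$
Let $\mathcal A:=\{\ln T\le V_F((1+\alpha)y)\}$. Consistency gives $\mathbb P_F(\mathcal A)\to1$. On $\mathcal A$, one has $S_G(T)\ge\beta^{1-\alpha}$. Therefore $\pi_G(T)\le\beta^{1-o(1)}$ forces $\mathbb P_G(\mathcal A)\le\beta^{\alpha-o(1)}$. By (12) and the data-processing inequality,
$$\frac{C\alpha^2k}{t^2D^2}\ge\mathbb P_F(\mathcal A)\ln\frac1{\mathbb P_G(\mathcal A)}-\ln2\ge(\alpha-o(1))y.$$
Thus $\liminf k/(t^2D^2y)\ge1/(C\alpha)$. Letting $\alpha\to0$ proves (b).

*Sufficiency.* We combine a confidence bound with a union bound, as in [9, Proposition 3.1]. Put $b:=10(y/k)^{1/2}$, so that $tbD\to0$ by (b). For $j=1,2,3$, let $k^{(j)}:=\lfloor ke^{-j}\rfloor$ and $t^{(j)}:=\ln(n/k^{(j)})=t+j+o(1)$.

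Call $(m,a,v)$ feasible if there are $x_j\in[t^{(j)}-b,t^{(j)}+b]$ such that
$$\ln X_{n-k^{(j)},n}=m+aL_v(x_j/t),\qquad j=1,2,3.$$
With $d':=(y+\ln2)/t$, let $\ln T$ be the supremum of $m+aL_v(d')$ over feasible triples. Put $T=\infty$ if there is none, and also for finitely many small $n$.

By (6), outside an event of probability at most $\beta/2$, each $x_j^0:=E_{n-k^{(j)},n}$ is within $b$ of $t^{(j)}$. The true triple is then feasible, so the exceedance probability of $T$ is at most $\beta/2$. Hence $\pi_G(T)\le\beta$ for all $G\in\mathcal M(t)$.

It remains to bound $T$ from above under $F$, outside the same event. Let
$$A_j(v,x):=\int_{x_j}^{x_{j+1}}(p/t)^{v-1}dp,\qquad j=1,2.$$
Every feasible triple satisfies
$$aA_j(v,x)=a_0A_j(\theta,x^0)=a_0A_j(\theta,x)(1+O(b)).$$
The derivative of $\ln(A_2/A_1)$ in $v$ is the difference between weighted means of $\ln p$ on two adjacent intervals, each of length close to $1$. It is positive for every $v$, and at least $c/t$ for $|v-\theta|\le1$. Since $tb\to0$, we obtain successively
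$$|v-\theta|\le Ctb,\qquad a/a_0=1+O(b),\qquad m-m_0=O(a_0tb).$$

Now $L_{\theta+u}(d')-L_\theta(d')\le u(d')^uH_\theta(d')$ for $u\ge0$, and $tb\ln d'\to0$. Also, $1+L_\theta(d')$ and $H_\theta(d')$ are both $O(H_\theta(d))=O(d^\theta D)$. Therefore
$$\frac{\ln T-m_0}{a_0}\le L_\theta(d')+O(tbDd^\theta)=L_\theta(d)+o(d^\theta).$$
Since $L_\theta((1+\alpha)d)-L_\theta(d)=d^\theta L_\theta(1+\alpha)$, we get $V(y)\le\ln T\le V((1+\alpha)y)$ eventually, for each $\alpha>0$. Thus $T$ is consistent. ∎

### 5.3 Proofs of auxiliary results

**Proof of Lemma 1.** (i) The map $u\mapsto L_u(x)$ is log-convex, as an integral of exponentials. If $v\le0$, then $\ell_v$ is convex and nondecreasing, so the composition is convex. If $v>0$, then $1+vL_u(x)$ is log-convex, and so is its power $1/v$. The stated bound is the tangent at $u=v$.

(ii) The function $\ln\ell_u(z)=\int_0^z(1+up)^{-1}dp$ is convex in $u>-1/z$. Hence $u\mapsto\ell_u(z)$ is convex, and the stated bound is again the tangent at $u=v$.

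(iii) Let $\zeta'>\zeta$, $U:=L_\zeta(1+Y/t)$ and $q:=L_{\zeta'}(1+Y/t)/U$. Both are strictly increasing functions of $Y$. Jensen's inequality and Chebyshev's association inequality give
$$\frac{\mathbb E[U^2q^2]}{\mathbb E[U^2]}\ge\Big(\frac{\mathbb E[U^2q]}{\mathbb E[U^2]}\Big)^2>\Big(\frac{\mathbb E[Uq]}{\mathbb E[U]}\Big)^2.$$
This says that $\Psi_t(\zeta')<\Psi_t(\zeta)$. ∎

**Proof of Lemma 2.** (a) The function $\phi(u):=\ell_v(L_u(d))$ is convex and increasing. The minimizer therefore satisfies
$$\kappa_n\delta=\phi'(v-\delta)\le\phi'(v)=\Gamma_v(d).$$
In particular, $\delta$ is bounded and $x_0=\phi(v-\delta)$ is bounded away from $1$. Convexity gives the first inequality in (8). The second holds because $\phi''$ is uniformly bounded on $[v-\delta-c,v+c]$ for small $c$.

(b) Since $x_0\in[1,d]$, the quantity $\kappa_n\delta=\Gamma_v(x_0)$ is bounded. The identity $d-x_0=\Gamma_v^2(x_0)/(2\kappa_n)$ keeps $x_0$ away from $1$. By (3), $\tilde g(v-\delta+z)\ge L_{v+z}(x_0)$, so Lemma 1(i) gives the first inequality.

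For the second, let $A\ge1$ and $x:=x_0+\kappa_n\delta z+Az^2$, with $|z|\le1/A$ small enough that $x>1$. Then $\gamma:=\Gamma_v(x)-\kappa_n\delta$ satisfies $|\gamma|\le C|z|$, with $C$ independent of $A$. For every $\delta'$, Lemma 1(ii) gives
$$\begin{aligned}\ell_{v-\delta+z+\delta'}(L_v(x))+\frac{\kappa_n\delta'^2}2&\ge x-\Gamma_v(x)(z-\delta)-\frac{\Gamma_v^2(x)}{2\kappa_n}\\&=d+Az^2-\gamma z-\frac{\gamma^2}{2\kappa_n}.\end{aligned}$$
For large $A$, this is at least $d$. Each term of the maximum (3) at $u=v-\delta+z$ is then at most $L_v(x)$, as required. ∎

**Proof of Lemma 3.** Integrating the definition of $\vartheta$ and using (2) gives, uniformly on $[1,K]$,
$$t(V^u)'(tx)/a=x^{\theta_n+u-1}(1+O(\eta+|u|/t)).$$
Also, $V^u(t)-V(t)=O(a|u|/t)$. Hence $(V^u(tx)-V(t))/a$ is within $O(\eta+|u|/t)$ of $L_{\theta_n+u}(x)$ on $[1,K]$. Both functions have derivatives bounded away from zero, and $S^u(e^{V^u(tx)})=e^{-tx}$. All three statements follow by inversion and monotonicity. ∎

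**Proof of Lemma 4.** *Step 1: the shape of $\ln V$.* Let $r(x):=xV'(x)/V(x)$ and $\zeta:=\theta_n-r_n$. Then
$$xr'=r(\vartheta-r),\qquad x(\ln V)''/(\ln V)'=\vartheta-r-1.$$
The function $r$ is bounded on $[s,\infty)$. Indeed, on $[s,t]$ one has $V(x)\sim V(t)$ and $V'(x)\sim V'(t)$, and beyond $t$ the function $r$ decreases whenever it exceeds $\sup\vartheta$. Hence $r'=O(1/t)$, and then
$$xr'(x)=r_n\zeta+O(\eta+|x-t|/t).$$
On $\{|\Delta|\le\epsilon\}$, integration gives
$$(\vartheta-r)(t'+z)=\zeta+O(\nu(1+z^2)),\qquad z\ge0.\tag{13}$$

On this event, define
$$w(z):=\frac{\ln V(t'+z)-\ln V(t')}{(\ln V)'(t')}.$$
Since $\vartheta-r$ is bounded, $w'$ is bounded on $[0,Kt]$, and on that interval
$$0\le w(z)\le Cz,\qquad w(z)=z+O(z^2/t).\tag{14}$$
If also $\Delta=O(1/t)$, then (13) gives $\ln w'(z)=(\zeta-1)\ln(1+z/t)+O(\nu(1+z^3)/t)$. Thus
$$w(z)=tL_\zeta(1+z/t)+O(\nu(1+z^4)/t),\qquad0\le z\le Kt.\tag{15}$$

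*Step 2: linearization.* Let $\bar Y_i:=\min(Y_i,Kt)$. For $j=1,2$, put
$$m_j:=\mathbb E[w(\bar Y_1)^j\mid t'],\qquad\xi_j:=\frac1k\sum_{i=1}^kw(\bar Y_i)^j-m_j.$$
Define
$$N:=t(\xi_2/2-2\xi_1),\qquad h:=t(|\Delta|+|\xi_1|+|\xi_2|),$$
with $N:=0$ when $|\Delta|>\epsilon$. Fix $A>0$ and work on the event
$$\{|\Delta|\le\epsilon,\ \max_iY_i\le Kt,\ h\le A\},\tag{16}$$
on which $M_j=[(\ln V)'(t')]^j(m_j+\xi_j)$.

Locally uniformly in $v$, one has
$$tL_v(1+z/t)=z+\frac{(v-1)z^2}{2t}+O\Big(\frac{(1+z)^C}{t^2}\Big),$$
and this expansion may be differentiated in $v$. Taking expectations,
$$t\mu_1(t,v)=1+\frac{v-1}t+O(t^{-2}),\qquad t^2\mu_2(t,v)=2+\frac{6(v-1)}t+O(t^{-2}),$$
with the corresponding formulas for the derivatives. In particular, $\Psi_t'(v)=-1/(2t)+O(t^{-2})$.

By (15), $m_j=t^j\mu_j(t,\zeta)+O(\nu/t)$, the effect of truncation being exponentially small. Write $\varrho:=h/t+\nu$. Then
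$$\frac{M_1^2}{M_2}=\frac{(m_1+\xi_1)^2}{m_2+\xi_2}=\Psi_t(\zeta)-\frac N{2t}+O(\varrho/t).$$
Since $|N|\le2h$, the root $\hat\theta_-$ exists and
$$\hat\theta_-=\zeta+N+O(\varrho).$$
Next, $t(\ln V)'(t')=r_n+O(|\Delta|/t)$, so
$$\hat\theta_+=r_n(1+\zeta/t)+O(\varrho)=r_n+O(\varrho).$$
The terms $r_n$ cancel in the sum, and $\hat\theta=\theta_n+N+O(\varrho)$. Finally,
$$\hat a=tV'(t')\frac{m_1+\xi_1}{t\mu_1(t,\hat\theta_-)}=a(1+O(\varrho)),\qquad V(t')-V(t)=O(a\varrho).$$
On the event (16), we have thus shown that
$$Z(T^g)=g(\theta_n+N)+O(h/t+\nu).\tag{17}$$

*Step 3: probability bounds.* One has $\mathbb P(\max_iY_i>Kt)\le ke^{-Kt}=o(\beta)$. In what follows we condition on $t'$, with $|\Delta|\le\epsilon$.

By (14), $\xi_j=O_{\mathbb P}(k^{-1/2})$, so $h=O_{\mathbb P}(t/\sqrt k)=o_{\mathbb P}(1)$. Write $N=(t/k)\sum\chi_i$, where $\chi_i$ is the centred version of $w(\bar Y_i)^2/2-2w(\bar Y_i)$. By (14), $\chi_i-\psi(Y_i)$ is centred with variance $O(t^{-2})$. Together with (17), this proves (i).

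Now let $\kappa>0$. One has $w(\bar Y_i)^j\le CY_i^j$ and $w(\bar Y_i)^j\le CtY_i$. Taylor's formula therefore gives
$$\mathbb E\big[e^{p(w(\bar Y_i)^j-m_j)}\mid t'\big]\le e^{Cp^2},\qquad|p|\le c/t.$$
Since $(t/k)^{1/2}=\kappa_n^{-1/2}/t$, we may take $p=\pm c'(t/k)^{1/2}$ for a small $c'>0$. This yields
$$\mathbb P\big(|\xi_j|>A'(t/k)^{1/2}\mid t'\big)\le2\exp[-(c'A'-Cc'^2)t],$$
which is $o(\beta)$ for large $A'$. Hence $h\le C\kappa_n^{-1/2}$ outside an event of probability $o(\beta)$, and (17) proves (ii).

Finally, $\chi_i\ge-C$, and its variance is $1+O(1/t)$. For $p:=\lambda t^2/k=\lambda/(\kappa_nt)\ge0$, it follows that
$$\mathbb E[e^{-p\chi_i}\mid t']\le1+\frac{p^2}2(1+C/t)+Cp^3.$$
Raise this to the power $k$. Since $kp^2=t\lambda^2/\kappa_n$ and $kp^3=\lambda^3/\kappa_n^2$, (iii) follows. ∎

**Proof of Lemma 5.** *Step 1: one observation.* Put $\gamma:=u/s$ and define $J$ by
$$V^u(s+z+J(z))=V(s+z).$$
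On $[s,2s]$, both $V'$ and $(V^u)'$ are comparable to $V'(s)$. Hence, for small $c$ and $0\le z\le cs$, $J(z)$ is well defined and $0\le z+J(z)\le s$. Differentiation gives
$$\ln(1+J'(z))=\gamma-u\ln(1+z/s)+O(|J(z)|/s).$$
The right side is bounded, so $|J'|\le C|\gamma|(1+z)+C|J|/s$. Since $J(0)=0$, Gronwall's lemma gives $|J(z)|\le C|\gamma|(1+z^2)$. Consequently, both $J'(z)$ and $\ln(1+J'(z))$ equal
$$\gamma(1-z)+O(|\gamma|(1+z^2)/s).$$

The laws $F$ and $F^u$ agree on $\{\ln X\le V(s)\}$. At the point $\ln X=V(s+z)$, $0<z\le cs$, their log-likelihood ratio is
$$\lambda(z):=-J(z)+\ln(1+J'(z))=\gamma\psi(z)+O(|\gamma|(1+z^3)/s).\tag{18}$$
After decreasing $c$, both $|\lambda(z)|$ and $|J(z)|$ are at most $1+z/2$.

*Step 2: the sample.* Put $\Lambda^u:=\sum_{i:E_i>s}\lambda(E_i-s)$ if $\max_iE_i\le s+cs$, and $\Lambda^u:=-\infty$ otherwise. This is a function of $X_1,\dots,X_n$, and (9) holds. The second case has probability at most $ke^{\epsilon-cs}\to0$.

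The definition of $\lambda$ gives
$$\int_0^{cs}(e^{\lambda(z)}-1)e^{-z}dz=e^{-cs}-e^{-cs-J(cs)}=O(e^{-cs/2}).$$
Expanding the exponential and using (18), we find
$$\int_0^{cs}\lambda(z)e^{-z}dz=-\gamma^2/2+O(\gamma^2/s+e^{-cs/2}).$$
Let $\Sigma:=\sum_{i:E_i>s}\psi(E_i-s)$, which has mean $0$ and variance $ke^\epsilon$. Chebyshev's inequality, applied to the remainder in (18), yields
$$\Lambda^u=\gamma\Sigma-\frac{t\kappa_nu^2}2\big(1+O(\epsilon+1/t)\big)+O_{\mathbb P}\Big(\frac{|u|\sqrt k}{t^2}+\frac1t\Big).\tag{19}$$
If $\kappa<\infty$, then $\gamma\Sigma=O_{\mathbb P}(\sqrt t)$, and (i) follows.

*Step 3: moving to the random threshold.* Let $\kappa>0$ and $u=O(1/\kappa_n)$. Then $\epsilon=O(\kappa_n^{-1/2}/t)$, so all remainders in (19) are $O_{\mathbb P}(e_n)$.

With probability tending to one, $B:=t'-s$ lies in $(0,2\epsilon]$. Since $k\epsilon^2=O(t)$, the $k$ largest observations contribute to $\Sigma$ the amount
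$$\sum_{i=1}^k\psi(Y_i+B)=\sum_{i=1}^k\psi(Y_i)+B\sum_{i=1}^k(Y_i-2)+\frac{kB^2}2=\sum_{i=1}^k\psi(Y_i)-kB+O_{\mathbb P}(t).$$
Given $t'$, the number of $E_i$ in $(s,t')$ is binomial, with mean
$$(n-k-1)\frac{e^{-s}-e^{-t'}}{1-e^{-t'}}=kB+O(t).$$
Each of these points, and $t'$ itself, contributes $1+O(\epsilon)$. The terms $kB$ cancel, and so
$$\Sigma=\sum_{i=1}^k\psi(Y_i)+O_{\mathbb P}(t+\sqrt{k\epsilon})=\sum_{i=1}^k\psi(Y_i)+O_{\mathbb P}(t\kappa_n^{1/4}).$$
Multiplying by $\gamma$ and using Lemma 4(i) gives $\gamma\Sigma=t\kappa_nuN+O_{\mathbb P}(\kappa_n^{-1/2})$. This proves (ii). ∎

**Proof of Lemma 6.** By Lemma 4(i), $N=o_{\mathbb P}(1)$ and $tN^2=O_{\mathbb P}(1/\kappa_n)$. Since $\theta_n=v-\delta$ and $x_0\le d$, Lemmas 3 and 4(ii), together with both sides of (8), give
$$\ln S^\delta(T^g)=-t\Big(I_n-\frac{\kappa_n\delta^2}2+\kappa_n\delta N\Big)+O_{\mathbb P}(e_n).$$
Add the expansion of $\Lambda^\delta$ from Lemma 5(ii). The terms in $N$ and in $\delta^2$ cancel, which proves the lemma. ∎
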